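\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Der}{\mathsf{Der}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\Mon}{\mathsf{Mon}}
\newcommand{\Tz}{\mathsf{T_0}}
\newcommand{\TD}{\mathsf{T_D}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\MCl}{\mathsf{MonCl}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}

\title{When Common Knowledge Takes Forever:\\ Finite Models and Decidability in Polytopological PDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

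\begin{document}
\maketitle

\begin{abstract}
Di\'eguez and Fern\'andez-Duque proved that polytopological PDL loses the finite model property when two agents are interpreted by Cantor derivatives of monadic spaces. We show that it is lost whenever the agents range over classes closed under sums, two of which refute the transitivity axiom. For six standard classes, assigned to the agents in any way, this is the only obstruction. With two or more agents, the logic is nevertheless \textsc{ExpTime}-complete over arbitrary and over monadic Cantor derivative spaces, which confirms their decidability conjecture. Once the weakly transitive closure operator that they propose is added, satisfiability over the same spaces is $\Sigma^1_1$-complete, finite satisfiability is undecidable, and some satisfiable formulas have no hyperarithmetical Kripke model.
\end{abstract}

\section{Introduction}

Since McKinsey and Tarski~\cite{MT}, the modal diamond has had two topological readings: closure and Cantor derivative. The first leads to $\sf S4$. The second leads to $\sf wK4$, and validates the transitivity axiom $\Diamond\Diamond p\to\Diamond p$ precisely on the $T_D$ spaces~\cite{Esakia}. If each of several agents has a topology, their common knowledge is the interior operator of the intersection of these topologies~\cite{vBS}.

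Di\'eguez and Fern\'andez-Duque~\cite{DF} place common knowledge within a polytopological version $\mathcal L^*$ of $\sf PDL$. They obtain the finite model property (FMP) for closure spaces and decidability for $T_D$ spaces. Their main theorem says that the FMP fails for two agents with monadic Cantor derivatives. They conjecture that the general logic is decidable, and ask what becomes of decidability and the FMP under further operators, among them a weakly transitive closure $\alpha^\sharp$ of programs.

We strengthen their theorem in two directions. First, we locate its cause. One formula, with a single occurrence of common knowledge and no other compound program, refutes the FMP as soon as two agents admit any non-transitive space at all, provided that the classes of spaces are closed under sums. Conversely, the FMP holds if one agent has any logic with the FMP and the others range over $T_D$ spaces, closure spaces or monadic closure spaces. This gives an exact criterion for the standard classes (Theorem~\ref{thmCriterion}).

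Second, we measure how bad the failure is for two or more agents, over arbitrary or monadic Cantor derivative spaces. For $\mathcal L^*$ it is mild: satisfiability is \textsc{ExpTime}-complete, so the conjecture is true (Theorem~\ref{thmExp}). With $\sharp$, satisfiability is $\Sigma^1_1$-complete, and even hyperarithmetical Kripke models do not suffice (Theorem~\ref{thmSharp}). The lower bound also holds for $T_D$ spaces.

Several of our tools have precedents. The FMP for $\sf PDL$ over fusions of logics admitting suitable filtrations is studied in~\cite{KSZ,RS}, and filtrations for $\sf wK4$ are constructed in~\cite{KS}. Our positive result assumes no filtration for the exceptional agent. It uses surrogate variables, and our negative result glues spaces by matching cardinalities; both devices come from the theory of fusions~\cite{KW}. Forcing infinity by a non-surjective injection is familiar from description logics with inverse and functional roles, and a general failure of the global FMP for first-order fusions is proved in~\cite{KSW}. Closing the cells of a grid by counting along compound or transitive roles goes back to~\cite{BS,HST}. The extra difficulty here is to do so with two symmetric relations and no tests.

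\paragraph{Layout}
Section~\ref{secSpaces} shows how to approximate derivative operators by relations. Section~\ref{secSyntax} introduces the languages and deduces Kripke completeness. Section~\ref{secDec} settles the conjecture, and Section~\ref{secFMP} proves the criterion for the FMP. Section~\ref{secGrid} treats weakly transitive closure by embedding the grid. Some remaining questions are collected at the end.

\section{Derivative spaces}\label{secSpaces}

An operator $f\colon 2^X\to 2^X$ is \emph{normal} if it preserves finite unions, including the empty one. We write $f\le g$ if $fA\subseteq gA$ for all $A$, and abbreviate $A\setminus\{x\}$ by $A-x$.

\begin{definition}
A \emph{derivative space} is a non-empty set $X$ with a normal operator $d$ such that $ddA\subseteq A\cup dA$ for all $A$. It is \emph{transitive} if $dd\le d$. The class of all derivative spaces is $\Der$.
\end{definition}

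The operator $cA=A\cup dA$ is the closure operator of a topology, to which the words `open' and `closed' refer. Splitting $A$ into $A-x$ and $A\cap\{x\}$ gives
\begin{equation}\label{eqSplit}
x\in dA\quad\text{iff}\quad x\in c(A-x)\ \text{ or }\ x\in A\cap d\{x\}.
\end{equation}
The \emph{sum} of spaces $(X_i,d_i)$ is their disjoint union, with $dA=\bigcup_i d_i(A\cap X_i)$. Classes of spaces are always non-empty and closed under isomorphism. The \emph{logic} of a class is the set of basic modal formulas valid on it.

\begin{exam}[frames]
A relation $R$ on $X$ is \emph{weakly transitive} if $R\cup\Id$ is transitive. Then $d_RA=\{x:\exists y\in A\ xRy\}$ makes $X$ a derivative space, which we call a \emph{frame}. All finite derivative spaces are frames. A \emph{cluster} is a class of the equivalence relation $(R\cap R^{-1})\cup\Id$.
\end{exam}

\begin{exam}[the standard classes]\label{exClasses}
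The \emph{Cantor derivative} of a topology is given by $dA=\{x:x\in c(A-x)\}$. A topology is \emph{monadic} if it is generated by a partition. Irreflexive frames are the Cantor derivatives of Alexandroff topologies, and irreflexive symmetric frames are those of monadic topologies. We call the following six classes \emph{standard}.
\begin{center}
\begin{tabular}{lll}
class & operators & logic\\\hline
$\Top$ & Cantor derivatives of all topologies & $\sf wK4$\\
$\Tz$ & Cantor derivatives of $T_0$ topologies & $\sf wK4T_0$\\
$\Mon$ & Cantor derivatives of monadic topologies & ${\sf wK4}+(p\to\Box\Diamond p)$\\\hline
$\TD$ & Cantor derivatives of $T_D$ topologies & $\sf K4$\\
$\Cl$ & closure operators of all topologies & $\sf S4$\\
$\MCl$ & closure operators of monadic topologies & $\sf S5$
\end{tabular}
\end{center}
All six logics have the FMP; see~\cite{BEG,BBF} for the first two, \cite{dR} for the third and~\cite{CZ} for the rest. All six classes are closed under sums. The last three consist of transitive spaces, and the first three do not. For the latter claim, take the indiscrete space on two points, or $\omega+1$ with non-empty open sets $[n,\omega]$ for $n<\omega$.
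\end{exam}

We say that $d'$ \emph{approximates $d$ on} a family $\F\subseteq 2^X$ if $d\le d'$ and $d'A=dA$ for all $A\in\F$. To handle weakly transitive closure we will need this for certain infinite families.

\begin{definition}
A family $\F\subseteq 2^X$ is \emph{Noetherian} if each of its subfamilies has a finite subfamily with the same union. We put $\F^-=\{A-x:A\in\F,\ x\in X\}$.
\end{definition}

\begin{lemma}\label{lemNoeth}
If $\F,\mathcal G$ are Noetherian and $f$ is normal, then $\F\cup\mathcal G$, $f[\F]$ and $\F^-$ are Noetherian.
\end{lemma}

\begin{proof}
The first claim is clear. Given sets $A_\lambda\in\F$, choose a finite set $\Lambda$ of indices such that every $A_\mu$ is contained in $\bigcup_{\lambda\in\Lambda}A_\lambda$. By normality, every $fA_\mu$ is contained in $\bigcup_{\lambda\in\Lambda}fA_\lambda$. Given also points $x_\lambda$, the set $\bigcup_{\lambda\in\Lambda}(A_\lambda-x_\lambda)$ misses only finitely many points of $\bigcup_\mu(A_\mu-x_\mu)$, and we add one index for each of them.
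\end{proof}

\begin{lemma}\label{lemApprox}
Let $(X,d)$ be a derivative space and $\F\subseteq 2^X$.
\begin{enumerate}
\item If $\F$ is Noetherian, there is a weakly transitive $R$ such that $d_R$ approximates $d$ on $\F$. If $d$ is a Cantor derivative, $R$ can be chosen irreflexive.
\item If $\F$ is finite and $(X,d)$ is in $\TD$, $\Cl$ or $\MCl$, there is such an $R$ which is respectively transitive, a preorder or an equivalence relation, and which is a union of products of blocks of a finite partition of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The family $\mathcal G=c[\F^-]$ is Noetherian and consists of closed sets. Hence
\[N(x)=X\setminus\bigcup\{B\in\mathcal G:x\notin B\}\]
is an open neighbourhood of $x$. We have $y\in N(x)$ iff every member of $\mathcal G$ containing $y$ contains $x$, so this relation is a preorder. Let $xRy$ if either $y\in N(x)-x$, or $y=x\in d\{x\}$. Then $R$ is weakly transitive, and irreflexive if $d$ is a Cantor derivative.

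If $x\in c(A-x)$ then $N(x)$ meets $A-x$, so $d\le d_R$ by~\eqref{eqSplit}. Conversely, suppose that $xRy$ and $y\in A\in\F$. If $y=x$ then $x\in d\{x\}\subseteq dA$. Otherwise $y\in c(A-x)\in\mathcal G$, so $x\in c(A-x)$ and again $x\in dA$.

(2) Use the partition generated by the sets $A$ and $dA$ for $A\in\F$. For $\TD$ and $\Cl$ we take the usual transitive filtration:
\[R(x)=X\setminus\bigcup\{cA:A\in\F,\ x\notin dA\}.\]
If $xRyRz$ and $z\in cA$ with $A\in\F$, then $y\in dA\subseteq cA$ and so $x\in dA$. Thus $R$ is transitive, and it is reflexive if $d=c$. Clearly $d_RA\subseteq dA$ for $A\in\F$. Transitivity of $d$ gives $dcA=dA$, whence $x\notin d(X\setminus R(x))$. Therefore $d\le d_R$.

For $\MCl$, let $xRy$ if $x$ and $y$ lie in the same sets $cA$ with $A\in\F$. Then $d_RA\subseteq cA$ for $A\in\F$. The classes of $R$ are open, so $c\le d_R$.
\end{proof}

\section{Syntax and Semantics}\label{secSyntax}

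Fix a finite set $\mathbb A$ of agents. The language $\mathcal L^\sharp$ is given by
\[\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\dia\alpha\varphi,\qquad
\alpha::=a\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\alpha^\sharp,\]
where $p$ is a variable and $a\in\mathbb A$. Its $\sharp$-free part is the language $\mathcal L^*$ of~\cite{DF}. We write $[\alpha]$ for $\neg\dia\alpha\neg$, identify a non-empty group $G\subseteq\mathbb A$ with the union of its members, and define common knowledge by $C_G\varphi=[G^*]\varphi$. The \emph{group fragment} of $\mathcal L^\sharp$ allows only the programs $a$, $G^*$ and $G^\sharp$.

A \emph{model} is a structure $\M=(X,(d_a)_{a\in\mathbb A},\val\cdot)$, where each $(X,d_a)$ is a derivative space and $\val p\subseteq X$. Programs denote operators:
\begin{itemize}
\item $\val a=d_a$, $\ \val{\alpha;\beta}A=\val\alpha\val\beta A$, and $\val{\alpha\cup\beta}A=\val\alpha A\cup\val\beta A$;
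\item $\val{\alpha^*}A$ is the least $B\supseteq A$ with $\val\alpha B\subseteq B$;
\item $\val{\alpha^\sharp}A=\val\alpha A\cup\{x:x\in\val{\alpha^*}(A-x)\}$.
\end{itemize}
By induction all of these are normal. We set $\val{\dia\alpha\varphi}=\val\alpha\val\varphi$. Given classes $\vec\C=(\C_a)_{a\in\mathbb A}$, a \emph{$\vec\C$-model} has $(X,d_a)\in\C_a$ for all $a$. If every $\C_a$ is $\C$, we speak of a \emph{$\C$-model}, and of satisfiability \emph{over $\C$}.

The operator $\sharp$ is proposed in~\cite{DF} without a formal clause. Ours makes $\val{\alpha^\sharp}$ the least derivative operator above $\val\alpha$. Indeed, it is a derivative operator because $A\cup\val{\alpha^\sharp}A=\val{\alpha^*}A$. If $d\ge\val\alpha$ is another, then its closure operator lies above $\val{\alpha^*}$, so $d\ge\val{\alpha^\sharp}$ by~\eqref{eqSplit}. In a $\Top$-model, $\val{G^\sharp}$ is the Cantor derivative of the intersection of the topologies of $G$. This is the derivative version of common knowledge suggested in~\cite{DF}.

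In a \emph{Kripke model}, each $d_a$ comes from a weakly transitive relation $R_a$. Each $\val\alpha$ then comes from a relation $R_\alpha$, defined as in $\sf PDL$ and by $R_{\alpha^\sharp}=R_\alpha\cup(R_\alpha^*\setminus\Id)$. Restricting a Kripke model to the points $G^*$-reachable from a given point preserves all formulas whose agents lie in $G$. So if $C_G\chi$ holds at that point, we may assume that $\chi$ holds everywhere.

The next lemma plays the role of the Fischer--Ladner closure~\cite{FL}.

\begin{lemma}\label{lemFL}
For every model $\M$ and $\varphi\in\mathcal L^\sharp$ there is a Noetherian family $\F_\varphi$, finite if $\varphi\in\mathcal L^*$, with the following property. If each $d_a$ is replaced by a derivative operator $d'_a$ approximating it on $\F_\varphi$, then $\val\varphi$ does not change.
\end{lemma}

\begin{proof}
Write $\val\cdot'$ for the new interpretation. All program constructs are monotone, so $\val\alpha\le\val\alpha'$ for every $\alpha$. For a family $\F$, define $\F^a=\F$ and
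\begin{align*}
\F^{\alpha\cup\beta}&=\F^\alpha\cup\F^\beta,&
\F^{\alpha;\beta}&=\F^\beta\cup(\val\beta[\F])^\alpha,\\
\F^{\alpha^*}&=(\val{\alpha^*}[\F])^\alpha,&
\F^{\alpha^\sharp}&=\F^\alpha\cup(\F^-)^{\alpha^*}.
\end{align*}
We claim that if $d'_a=d_a$ on $\F^\alpha$ for all $a$, then $\val\alpha'=\val\alpha$ on $\F$. This is an induction on $\alpha$, in which atoms, unions and compositions are immediate. For $\alpha^*$, let $A\in\F$ and $B=\val{\alpha^*}A$. By the induction hypothesis $\val\alpha'B=\val\alpha B\subseteq B$, so $\val{\alpha^*}'A\subseteq B$, and the reverse inclusion is known. The case of $\alpha^\sharp$ follows from those of $\alpha$ and $\alpha^*$.

Let $\F_\varphi$ be the union of the families $\{\val\psi\}^\alpha$ over all subformulas $\dia\alpha\psi$ of $\varphi$. It is Noetherian by Lemma~\ref{lemNoeth}, and finite in the absence of $\sharp$. By the claim and induction, every subformula of $\varphi$ keeps its truth set.
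\end{proof}

\begin{theorem}\label{thmKripke}
Let $\C$ be $\Der$, $\Top$ or $\Mon$. Every formula of $\mathcal L^\sharp$ satisfiable over $\C$ is satisfied in a countable Kripke $\C$-model.
\end{theorem}

\begin{proof}
Lemmas~\ref{lemApprox}(1) and~\ref{lemFL} provide a Kripke $\C$-model of the given formula $\varphi$; for $\Mon$ no change is needed. Expand it with a predicate for each subformula of $\varphi$, and take a countable elementary substructure containing a point of $\val\varphi$. Weak transitivity, irreflexivity and symmetry are inherited. Each $R_\alpha$ is defined, uniformly in all Kripke models, by a countable disjunction of first-order formulas. By elementarity and induction, the subformulas of $\varphi$ therefore keep their truth values.
\end{proof}

\section{Decidability Results}\label{secDec}

We use the following theorem of De Giacomo and Lenzerini~\cite{DL}; see also~\cite{CEO}. Extend ordinary $\sf PDL$ with the converse $r^-$ of each atomic program $r$, and with formulas $({\le}1\,r)$ and $({\le}1\,r^-)$ stating that there is at most one $r$-successor, respectively $r$-predecessor. Satisfiability for this logic, over arbitrary relations, is in \textsc{ExpTime}.

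Our translation into this logic may produce reflexive points, so we first show how to remove them.

\begin{lemma}\label{lemIrr}
If $\varphi\in\mathcal L^*$ is satisfied in a Kripke model on $X$, it is satisfied in an irreflexive Kripke model on $X\times\mathbb N$. Symmetric relations can be kept symmetric.
\end{lemma}

\begin{proof}
Put $h_a(x,n)=\lfloor n/2\rfloor$ if $xR_ax$, and $h_a(x,n)=n$ otherwise. Let $(x,n)R'_a(y,m)$ if the two pairs are distinct, $xR_ay$, and $h_a(x,n)=h_a(y,m)$. This relation is irreflexive, and symmetric if $R_a$ is.

Suppose that $(x,n)R'_a(y,m)R'_a(z,l)$ and $(x,n)\ne(z,l)$. If $xR_az$ failed, then $x=z$ would be irreflexive and so $n=l$, which is impossible. Hence $R'_a$ is weakly transitive.

Finally, let $xR_ay$ and $n\in\mathbb N$. The map $h_a(y,\cdot)$ is onto, and it is two-to-one if $y=x$. So $(x,n)R'_a(y,m)$ for some $m$. Thus the projection to $X$ is a surjective p-morphism, and pulling back the valuation preserves all formulas of $\mathcal L^*$.
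\end{proof}

\begin{theorem}\label{thmExp}
If $|\mathbb A|\ge2$, satisfiability for $\mathcal L^*$ is \textsc{ExpTime}-complete over each of $\Der$, $\Top$ and $\Mon$.
\end{theorem}

\begin{proof}
The idea is to store each cluster as a linked list. For each agent $a$ take atomic programs $f_a,r_a$, and put $e_a=f_a\cup f_a^-$. Writing $\alpha^+$ for $\alpha;\alpha^*$, define
\[\hat a=f_a^+\cup(f_a^-)^+\cup\big(e_a^*;r_a;(e_a\cup r_a)^*\big),\]
omitting the last summand in the case of $\Mon$. Let $u$ be the union of all $e_a$ and $r_a$. Obtain $\hat\varphi$ from $\varphi$ by substituting $\hat a$ for each $a$ and adding the conjunct
\[[u^*]\bigwedge_a\big(({\le}1\,f_a)\wedge({\le}1\,f_a^-)\big).\]

Suppose that $\varphi$ is satisfiable over the given class. By Theorem~\ref{thmKripke} and Lemma~\ref{lemIrr} it has a countable irreflexive Kripke model, symmetric in the case of $\Mon$. List each $R_a$-cluster without repetitions, in order type at most $\omega$. Let $f_a$ be the successor relation of these lists, and let $r_a$ be $R_a\setminus R_a^{-1}$. The first two summands of $\hat a$ relate exactly the distinct points of a common cluster, and the third denotes $R_a\setminus R_a^{-1}$. So $\hat a$ denotes $R_a$, and $\hat\varphi$ is satisfied.

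Conversely, take a model of $\hat\varphi$ and restrict it to the points $u^*$-reachable from a point satisfying $\hat\varphi$. Each $f_a$ is now a partial injection, so $e_a^*=\Id\cup f_a^+\cup(f_a^-)^+$. The reflexive closure of $\hat a$ is therefore $(e_a\cup r_a)^*$, or $e_a^*$ in the case of $\Mon$. Thus $\hat a$ is weakly transitive, and in the latter case symmetric. This gives a Kripke model of $\varphi$, and Lemma~\ref{lemIrr} turns it into one of the required kind.

For hardness, the two-agent logics $\sf S4$ and $\sf S5$ with common knowledge are \textsc{ExpTime}-hard~\cite{HM}. Translate the knowledge operator of $a$ as $[a^*]$. This is a reduction by Theorem~\ref{thmKripke}, since the reflexive closures of irreflexive frames are exactly the preorders, and those of irreflexive symmetric frames are exactly the equivalence relations.
\end{proof}

\section{The finite model property}\label{secFMP}

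Finite $T_0$ spaces have isolated points, so for $\Tz$ and $\TD$ one cannot ask for finite models inside the class, even with one agent. We therefore say that $\mathcal L^*$ has the \emph{FMP over $\vec\C$} if every formula satisfied in a $\vec\C$-model is satisfied in a finite model in which each $(X,d_a)$ validates the logic of $\C_a$. Our counterexample does not depend on this convention, as it has no finite models whatsoever. It is the formula
\begin{align*}
{\tt Inf}:=p\wedge[b]\neg q\wedge C_{\{a,b\}}\Big(&\big(p\to[a]\neg p\wedge\dia a(q\wedge\dia ap)\big)\\
{}\wedge{}&\big(q\to[b]\neg q\wedge\dia b(p\wedge\dia bq)\big)\Big).
\end{align*}

\begin{theorem}\label{thmNeg}
Suppose that every class in $\vec\C$ is closed under sums, and that for two distinct agents $a,b$, each of $\C_a$ and $\C_b$ contains a non-transitive space. Then $\tt Inf$ is satisfied in a $\vec\C$-model, but in no finite model.
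\end{theorem}

\begin{proof}
Suppose that $\tt Inf$ holds at $x_0$ in a Kripke model. We may assume that both implications hold everywhere. For $x\in\val p$, choose $g(x)\in\val q$ and $x'\in\val p$ with $xR_ag(x)R_ax'$. Since $x$ satisfies $[a]\neg p$, weak transitivity gives $x'=x$. If $g(x)=g(z)$, then $xR_ag(x)R_az$, and for the same reason $x=z$. So $g\colon\val p\to\val q$ is injective. Likewise there is an injection $h\colon\val q\to\val p$ with $h(y)R_by$ for all $y$. Its range omits $x_0$, which satisfies $[b]\neg q$. Thus $hg$ is a non-surjective injection of $\val p$ into itself, and the model is infinite.

For satisfiability, note that every non-transitive space has a point $y\in dd\{y\}\setminus d\{y\}$. Indeed, let $y\in ddA\setminus dA$. Then $y\in A$, so $y\notin d\{y\}$. Also $y\notin c(A-y)\supseteq dd(A-y)$, so $y\in dd\{y\}$ by normality.

Choose a space $Y_e\in\C_e$ for every agent $e$, in such a way that $Y_a$ and $Y_b$ have points $y_a$ and $y_b$ as above. Let $\kappa$ be an infinite cardinal with $\kappa\ge|Y_e|$ for all $e$. We colour two sums.
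\begin{itemize}
\item $X_a$ consists of $\kappa$ copies of $Y_a$ in which $y_a$ is red and $d\{y_a\}$ is blue, and $\kappa$ further copies of $Y_a$.
\item $X_b$ consists of $\kappa$ copies of $Y_b$ in which $y_b$ is blue and $d\{y_b\}$ is red, $\kappa$ further copies of $Y_b$, and one last copy with a single red point $x_0$.
\end{itemize}
All other points are white. In both sums each of the three colours occurs exactly $\kappa$ times, so we may identify $X_a$ with $X_b$ by a colour-preserving bijection. Any other agent $e$ is given a sum of $\kappa$ copies of $Y_e$ on the same set.

Make $p$ true at the red points and $q$ at the blue ones. In $X_a$, each red point is a copy of $y_a$ and is the only red point of its summand. So it satisfies $[a]\neg p\wedge\dia a(q\wedge\dia ap)$, by the choice of $y_a$. The same argument applies to blue points in $X_b$. The $b$-summand of $x_0$ has no blue point, so $\tt Inf$ holds at $x_0$.
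\end{proof}

Taking $Y_a$ and $Y_b$ to be the two-point indiscrete space recovers \cite[Theorem 5.6]{DF}. We now show that one non-transitive agent is not enough. The reason is that iteration can be eliminated once the other agents have been made sufficiently coarse.

\begin{lemma}\label{lemFour}
In every derivative space $d^4\le d^2$, and hence $d^{k+2}\le d^k$ for all $k\ge2$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thmKripke} it suffices to consider frames. Let $x_0Rx_1Rx_2Rx_3Rx_4$. If $x_0=x_2$ then $x_0Rx_3Rx_4$. If $x_2=x_4$ then $x_0Rx_1Rx_4$. Otherwise $x_0Rx_2Rx_4$.
\end{proof}

Fix an agent $a$. A model is \emph{$n$-coarse} if it has a partition into $n$ blocks such that, for each $b\ne a$, the operator $d_b$ comes from a relation which is a union of products of blocks. Nothing is required of $d_a$.

\begin{lemma}\label{lemStar}
For every $n$ and $\varphi\in\mathcal L^*$ there is a formula $\varphi^\circ$, all of whose programs are atomic, which is equivalent to $\varphi$ in every $n$-coarse model.
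\end{lemma}

\begin{proof}
For a word $w$ over $\mathbb A$, let $\val w$ be the corresponding composition of operators. Let $L$ be a language accepted by a deterministic automaton with $m$ states. We claim that, in every $n$-coarse model, each $w\in L$ satisfies $\val w\le\val v$ for some $v\in L$ of length at most $N=(m2^{n^2}+1)(2m+2)$. Take $v\in L$ of least length with $\val w\le\val v$.

Suppose that $v$ has a factor $a^{2m+2}$. Two of the states reached after $2,4,\dots,2m+2$ letters of this factor coincide. Deleting the letters in between leaves a word of $L$, and by Lemma~\ref{lemFour} its operator is at least $\val v$. This contradicts minimality.

Next let $u_j$ be the factor of $v$ from its first to its $j$-th letter other than $a$, inclusive. The set $\val{u_j}A$ is a union of blocks, and depends only on which blocks $A$ meets. By normality there are at most $2^{n^2}$ such operators. If $v$ had more than $m2^{n^2}$ letters other than $a$, there would be $i<j$ with $\val{u_i}=\val{u_j}$ and with the same state at the ends of $u_i$ and $u_j$. Replacing $u_j$ by $u_i$ would again contradict minimality. The claim follows.

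Now let $L(\alpha)$ be the language of a $\sharp$-free program $\alpha$, read as a regular expression. We show by induction that, in $n$-coarse models,
\[\val\alpha A=\bigcup_{w\in L(\alpha)}\val wA.\]
By the claim, such a union always equals a finite subunion, so normal operators distribute over it. This settles composition, and atoms and unions are trivial. For $\alpha=\beta^*$, the right-hand side contains $A$ and is contained in $\val{\beta^*}A$. By distributivity it is closed under $\val\beta$, so equality holds.

Thus $\dia\alpha\psi$ is equivalent to the disjunction of the formulas $\dia{w_1}\cdots\dia{w_k}\psi$ with $w_1\cdots w_k\in L(\alpha)$ and $k\le N$. Since $N$ depends only on $\alpha$ and $n$, applying this throughout $\varphi$ yields $\varphi^\circ$.
\end{proof}

\begin{theorem}\label{thmPos}
Suppose that the logic of $\C_a$ has the FMP, and that $\C_b$ is $\TD$, $\Cl$ or $\MCl$ for every $b\ne a$. Then $\mathcal L^*$ has the FMP over $\vec\C$.
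\end{theorem}

\begin{proof}
Let $\varphi$ be satisfied in a $\vec\C$-model. Apply Lemmas~\ref{lemApprox}(2) and~\ref{lemFL} to the agents $b\ne a$, leaving $d_a$ unchanged, and take a common refinement of the partitions. This gives, for some $n$, an $n$-coarse model $\M$ satisfying $\varphi$ in which each $R_b$ is transitive, a preorder or an equivalence relation, according to $\C_b$. Let $\varphi^\circ$ be as in Lemma~\ref{lemStar}.

For each block $B$ take a fresh variable $p_B$ true exactly on $B$. For subformulas $\psi$ of $\varphi^\circ$, define $\psi^\flat$ by letting $\flat$ fix variables and commute with the Booleans and $\dia a$, and by setting
\[(\dia b\chi)^\flat=\bigvee\{p_B:B\subseteq\val{\dia b\chi}\}\qquad(b\ne a).\]
Then $\psi^\flat$ mentions only the agent $a$, and is equivalent to $\psi$ in $\M$. Let $\Gamma$ consist of all formulas $p_B$ and $p_B\wedge\psi^\flat$, together with the negation of `exactly one $p_B$ holds'. Let $\theta$ be the conjunction of the negations of those members of $\Gamma$ which hold nowhere in $\M$.

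For each remaining $\gamma\in\Gamma$, the formula $\gamma\wedge\theta\wedge[a]\theta$ is satisfied on a space in $\C_a$. So it holds at the root of a model on a finite rooted frame for the logic of $\C_a$. By weak transitivity, $\theta$ holds throughout that model. Let $\mathcal N$ be the disjoint union of these finitely many models. The same members of $\Gamma$ are satisfied in $\mathcal N$ as in $\M$. In particular, the variables $p_B$ partition $\mathcal N$ into $n$ non-empty blocks.

For $b\ne a$, let $R_b$ relate the blocks of $\mathcal N$ just as it relates the blocks of $\M$. This preserves transitivity, reflexivity and symmetry, and makes $\mathcal N$ an $n$-coarse model. By induction, $\psi$ and $\psi^\flat$ are equivalent in $\mathcal N$. In the only non-trivial case, $\psi=\dia b\chi$, this holds because $\chi^\flat$ is satisfied in the same blocks of both models. Some $p_B\wedge(\varphi^\circ)^\flat$ is satisfied in $\M$, hence in $\mathcal N$. So $\mathcal N$ satisfies $\varphi^\circ$ and, by Lemma~\ref{lemStar}, also $\varphi$.
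\end{proof}

Together, the two theorems give the promised criterion.

\begin{theorem}\label{thmCriterion}
Let $\vec\C$ assign a standard class to each agent. Then $\mathcal L^*$ has the FMP over $\vec\C$ if and only if at most one agent is assigned a class among $\Top$, $\Tz$ and $\Mon$. If this holds and neither $\Tz$ nor $\TD$ is used, the finite models can be taken to be $\vec\C$-models.
\end{theorem}

\begin{proof}
The equivalence follows from Theorems~\ref{thmNeg} and~\ref{thmPos} and Example~\ref{exClasses}. For the last claim, frames for $\sf S4$ and $\sf S5$ lie in $\Cl$ and $\MCl$. It remains to make $R_a$ irreflexive if $\C_a$ is $\Top$ or $\Mon$. Replace each $R_a$-reflexive point by two copies, pull back the valuation and all relations, and delete the $a$-loops. The new relations are weakly transitive and of the required kinds, and the projection is a p-morphism.
\end{proof}

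\section{Embedding the grid}\label{secGrid}

In~\cite{DF}, two monadic agents simulate the line $\mathbb Z$. With $\sharp$ they can simulate the plane. Let $Z$ be either $\mathbb Z^2$ or a torus $(\mathbb Z/2N\mathbb Z)^2$. Let $s_1$ exchange each $(2m,n)$ with $(2m+1,n)$, and let $s_2$ exchange each $(2m+1,n)$ with $(2m+2,n)$. Define $s_3$ and $s_4$ in the same way for the second coordinate.

\begin{definition}
Fix programs $\pi_1,\dots,\pi_4$ and a finite set $J$ with $1\in J$. A Kripke model \emph{realises} $Z$ if its domain contains $Z\times J$ and, for all $(z,j)\in Z\times J$ and all $i$:
\begin{itemize}
\item $(z,j)$ is not a $\pi_i$-successor of itself;
\item the set of $\pi_i^*$-successors of $(z,j)$ is $\{z,s_iz\}\times J$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lemReal}
In each of the following cases, one can choose $\pi_1,\dots,\pi_4$ and $J$ so that every $Z$ is realised by a model of the stated kind, which is finite if $Z$ is.
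\begin{enumerate}
\item $\Mon$-models with at least four agents, the $\pi_i$ being atomic.
\item $\TD$-models with at least two agents.
\item $\Mon$-models with at least two agents.
\end{enumerate}
\end{lemma}

\begin{proof}
Unused agents receive the empty relation. In the first two cases $J=\{1\}$, and we identify $Z\times J$ with $Z$.

(1) Let $\pi_i$ be an agent whose partition has the cells $\{z,s_iz\}$.

(2) For each $z$ and $j\le4$, add a directed path of five edges from $z$ to $s_jz$ through four new points. Label its first $j$ edges $a$ and the others $b$. No $a$-edge enters $Z$ and no $b$-edge leaves it. So the transitive closures $R_a,R_b$ of the two edge relations are strict orders, and give a $\TD$-model. Let $\pi_i=a^i;b^{5-i}$. To execute $\pi_i$ from $z$ along the $j$-th path we need $j\ge i$ and $5-j\ge5-i$. Hence $s_iz$ is the only $\pi_i$-successor of $z$.

(3) Let $J=\{1,2,3,4\}$ and $n_j=j+2$, so that $n_i\le2n_j$ for all $i,j$. Each set $\{z\}\times J$ is a $b$-cell. For each $j$ and each unordered pair $\{z,s_jz\}$, join $(z,j)$ to $(s_jz,j)$ by an alternating path through new points:
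\[(z,j)=u_0\overset{a}{\text{ --- }}u_1\overset{b}{\text{ --- }}u_2\overset{a}{\text{ --- }}\cdots\overset{b}{\text{ --- }}u_{4n_j}\overset{a}{\text{ --- }}u_{4n_j+1}=(s_jz,j).\]
Each edge is a two-point cell of the indicated agent, with one exception: the middle $a$-cell is $\{u_{2n_j},u_{2n_j+1},w\}$, where $w$ is a new point whose $b$-cell is $\{w\}$. This description is invariant under reversing the path. Define
\[\tau_i=(a;b)^{n_i};a;a;(b;a)^{n_i},\qquad\pi_i=b;\tau_i.\]

Let us execute $\tau_i$ from $u_0=(z,j)$, recalling that every step moves to a \emph{different} point of a cell. No $b$-step is possible from $w$, and $2n_i\le4n_j$. So $(a;b)^{n_i}$ leads exactly to $u_{2n_i}$.
\begin{itemize}
\item If $i\ne j$, the $a$-cell of $u_{2n_i}$ has two points, so $a;a$ returns to $u_{2n_i}$. Then $(b;a)^{n_i}$ leads exactly to $u_0$, since a step to $w$ could not be the last one and would have to be followed by $b$.
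\item If $i=j$, then $a;a$ leads to each of $u_{2n_j}$, $u_{2n_j+1}$ and $w$. From these, $(b;a)^{n_i}$ leads to $u_0$, to $u_{4n_j+1}$ and nowhere, respectively.
\end{itemize}
Hence the $\pi_i$-successors of $(z,j)$ are the points $(z,j')$ with $j'\ne j$, together with $(s_iz,i)$ if $j\ne i$. Both requirements follow.
\end{proof}

We now describe the grid by a formula. Take a variable $p_{k,j}$ for each \emph{colour} $(k,j)\in(\mathbb Z/2\mathbb Z)^2\times J$. Put $\epsilon_1=\epsilon_2=(1,0)$, $\epsilon_3=\epsilon_4=(0,1)$ and $K_{k,i}=\{k,k+\epsilon_i\}\times J$. Let $\tt Grid$ state that no point has two colours and that, for all $k$ and $j$,
\begin{align}
p_{k,j}&\to\bigwedge_{\gamma\in K_{k,i}}\dia{\pi_i^*}p_\gamma\ \wedge\ [\pi_i^*]\bigvee_{\gamma\in K_{k,i}}p_\gamma&&(1\le i\le4),\label{eqMove}\\
p_{k,j}&\to[(\pi_h\cup\pi_v)^\sharp]\neg p_{k,j}&&(h\in\{1,2\},\ v\in\{3,4\}).\label{eqFace}
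\end{align}
Let ${\tt base}=\bigvee_kp_{k,1}$; its points are the \emph{base points}. Writing $k=(k_1,k_2)$ with $k_1,k_2\in\{0,1\}$, define
\begin{align*}
\mathsf H\psi&=\bigvee_k\big(p_{k,1}\wedge\dia{\pi_{1+k_1}^*}(p_{k+(1,0),1}\wedge\psi)\big),\\
\mathsf V\psi&=\bigvee_k\big(p_{k,1}\wedge\dia{\pi_{3+k_2}^*}(p_{k+(0,1),1}\wedge\psi)\big),\\
\mathsf E\psi&=\dia{(\pi_1\cup\pi_2)^*}({\tt base}\wedge\psi).
\end{align*}

In a model realising $Z$, give $(z,j)$ the colour $(z\bmod2,j)$ and leave all other points uncoloured. Then $\tt Grid$ holds everywhere. For~\eqref{eqFace}, note that the points $(\pi_h\cup\pi_v)^*$-reachable from $(z,j)$ form the set $\{z,s_hz,s_vz,s_hs_vz\}\times J$, on which no colour repeats, and that $\pi_h\cup\pi_v$ has no loop at $(z,j)$. On base points, $\mathsf H$ and $\mathsf V$ move one step right and up, and $\mathsf E$ means `somewhere in this row'. The next lemma recovers this behaviour in all Kripke models.

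\begin{lemma}\label{lemGrid}
Suppose that $\tt Grid$ holds everywhere in a Kripke model. There are commuting permutations $H,V$ of the base points such that, at every base point $x$ and for every $\psi$:
\begin{enumerate}
\item $\mathsf H\psi$ holds iff $\psi$ holds at $Hx$, and $\mathsf V\psi$ holds iff $\psi$ holds at $Vx$;
\item $\mathsf E\psi$ holds iff $\psi$ holds at $H^mx$ for some $m\in\mathbb Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ have colour $(k,j)$. Write $D_i(x)$ for its set of $\pi_i^*$-successors and $Q_{hv}(x)$ for its set of $(\pi_h\cup\pi_v)^*$-successors, with $h,v$ as in~\eqref{eqFace}. By~\eqref{eqMove}, every $y\in Q_{hv}(x)$ is coloured, and every colour occurs in $Q_{hv}(y)$. In particular $Q_{hv}(y)$ contains a point of colour $(k,j)$, which must be $x$ by~\eqref{eqFace}. So any two points of $Q_{hv}(x)$ reach each other. By~\eqref{eqFace} again, $Q_{hv}(x)$ has exactly one point of each colour. Consequently $D_i(x)$ consists of exactly one point of each colour in $K_{k,i}$.

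For a base point $x$, let $\sigma_ix$ be the other base point in $D_i(x)$. Then $\sigma_i^2x=x$ and $\sigma_h\sigma_vx=\sigma_v\sigma_hx$, since in each equation the two sides have the same colour and lie in $D_i(x)$, respectively $Q_{hv}(x)$. If $x$ has colour $(k,1)$, put $Hx=\sigma_{1+k_1}x$ and $Vx=\sigma_{3+k_2}x$. These maps are permutations, with $H^{-1}x=\sigma_{2-k_1}x$ and $V^{-1}x=\sigma_{4-k_2}x$. They commute because $H$ preserves $k_2$ and $V$ preserves $k_1$. The first item is now immediate, as is the right-to-left direction of the second.

For the other direction, given $y$ of colour $(k,j)$, let $\beta(y)$ be the point of colour $(k,1)$ in $D_i(y)$. This does not depend on $i$, because $D_h(y)\cup D_v(y)\subseteq Q_{hv}(y)$ for all $h\in\{1,2\}$ and $v\in\{3,4\}$. If $y'$ is a $\pi_i$-successor of $y$, then $\beta(y')$ is a base point of $D_i(y)$, so it is $\beta(y)$ or $\sigma_i\beta(y)$. Along a $(\pi_1\cup\pi_2)$-path, $\beta$ therefore stays within one orbit of $H$. Since $\beta$ fixes base points, we are done.
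\end{proof}

A \emph{tile set} is a finite set $T$ with relations $T_H,T_V\subseteq T^2$. A \emph{tiling} of $\mathbb N^2$, or of a torus, labels it by elements of $T$ so that horizontally and vertically consecutive labels are related by $T_H$ and $T_V$, respectively. We use two classical results.
\begin{itemize}
\item[(T1)] No decidable set contains all tile sets which tile some torus and none which fail to tile $\mathbb N^2$~\cite{GK}. (By repeating a tiling, the torus may be taken square, with even side.)
\item[(T2)] It is $\Sigma^1_1$-complete to decide, given $T$ and $t_0\in T$, whether some tiling of $\mathbb N^2$ has $t_0$ at $(m,0)$ for infinitely many $m$~\cite{Harel}. We call such a tiling \emph{recurrent}.
\end{itemize}

Regard the tiles as variables, take three more variables $r,e,q$, and define
\begin{align*}
{\tt Tile}&=\bigwedge_{t\ne t'}\neg(t\wedge t')\wedge\bigwedge_t\Big(t\to\mathsf H\bigvee_{(t,t')\in T_H}t'\ \wedge\ \mathsf V\bigvee_{(t,t')\in T_V}t'\Big),\\
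{\tt Rec}&=(r\to\mathsf Hr)\wedge(e\to\mathsf{HV}e)\wedge(\mathsf He\to e)\\
&\qquad{}\wedge(\mathsf Vq\to q)\wedge(q\wedge r\to t_0)\wedge\mathsf E(q\wedge\neg e),\\
\varphi_T&=p_{(0,0),1}\wedge\bigvee T\wedge C_{\mathbb A}\big({\tt Grid}\wedge({\tt base}\to{\tt Tile})\big),\\
\varphi_{T,t_0}&=\varphi_T\wedge r\wedge e\wedge C_{\mathbb A}({\tt base}\to{\tt Rec}).
\end{align*}

\begin{lemma}\label{lemTile}
Choose the $\pi_i$ and $J$ as in any one case of Lemma~\ref{lemReal}.
\begin{enumerate}
\item If $T$ tiles a torus, then $\varphi_T$ has a finite model of the kind stated there. If $\varphi_T$ has any model, then $T$ tiles $\mathbb N^2$.
\item If there is a recurrent tiling, then $\varphi_{T,t_0}$ has a model of the kind stated there. If $\varphi_{T,t_0}$ has any model, then there is a recurrent tiling. Moreover, $\varphi_{T,t_0}$ has no finite model.
\end{enumerate}
\end{lemma}

\begin{proof}
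Copying a tiling of a torus onto the base points of its realisation satisfies $\varphi_T$. Given a recurrent tiling, copy it onto the first quadrant of a realisation of $\mathbb Z^2$, with no tiles elsewhere. At the base point over $(m,n)$, make $r$ true iff $n=0$, make $e$ true iff $m\le n$, and make $q$ true iff $m\ge0$ and $(m,0)$ carries $t_0$. Then $\varphi_{T,t_0}$ holds at the origin.

Conversely, by Theorem~\ref{thmKripke} we may suppose that $\varphi_T$ or $\varphi_{T,t_0}$ holds at a point $x_0$ of a Kripke model, and that the formulas under $C_{\mathbb A}$ hold everywhere. Put $g(m,n)=H^mV^nx_0$, with $H,V$ from Lemma~\ref{lemGrid}. By $\tt Tile$, each $g(m,n)$ with $m,n\ge0$ carries a unique tile, and these form a tiling.

In the case of $\varphi_{T,t_0}$, the first three conjuncts of $\tt Rec$ make $r$ true at $g(m,0)$ for $m\ge0$, and $e$ true at $g(m,n)$ whenever $n\ge0$ and $m\le n$. By the last conjunct, for each $n\ge0$ there is $m>n$ such that $q$ holds at $g(m,n)$. Then $q$ holds at $g(m,0)$, and so does $t_0$. Thus the tiling is recurrent. Finally, a finite model is already a Kripke model, and there $H$ has finite order. So $e$ would hold at every $g(m,0)$, contradicting $\mathsf E(q\wedge\neg e)$ at $x_0$.
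\end{proof}

With three agents, undecidability can be obtained inside the group fragment by using hexagons in place of squares.

\begin{lemma}\label{lemThree}
If $|\mathbb A|\ge3$, one can compute from $T$ a formula $\varphi'_T$ of the group fragment which has a finite $\Mon$-model if $T$ tiles a torus, and has no model if $T$ does not tile $\mathbb N^2$.
\end{lemma}

\begin{proof}
Let $W$ be the affine Coxeter group of type $\tilde A_2$, with generators $\rho_1,\rho_2,\rho_3$ and relations $\rho_i^2=(\rho_i\rho_j)^3=1$ for $i\ne j$. Sending the generators to the three transpositions defines a homomorphism $w\mapsto\bar w$ onto $S_3$. Its kernel is the translation subgroup $L\cong\mathbb Z^2$~\cite[Chapter 4]{Humphreys}. Fix words $u,v$ in the generators which represent a basis of $L$.

Use agents $a_1,a_2,a_3$ and a colour $p_k$ for each $k\in S_3$. Let ${\tt Grid}'$ state that no point has two colours and that
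\[p_k\to\dia{a_i}p_{k\bar\rho_i},\qquad p_k\to[(a_i\cup a_j)^\sharp]\neg p_k\quad(i\ne j).\]
Define $\varphi'_T$ like $\varphi_T$, with ${\tt Grid}'$ for $\tt Grid$ and with $p_{\rm id}$ for both $\tt base$ and $p_{(0,0),1}$. If $u=\rho_{i_1}\cdots\rho_{i_l}$, replace $\mathsf H$ by $[a_{i_1}]\cdots[a_{i_l}]$, and replace $\mathsf V$ similarly using $v$.

Suppose that $T$ tiles $(\mathbb Z/N\mathbb Z)^2\cong L/NL$. On the finite group $W/NL$, give $a_i$ the cells $\{w,w\rho_i\}$, give other agents the empty relation, and give $w$ the colour $\bar w$. The $(a_i\cup a_j)$-components are the cosets $w\langle\rho_i,\rho_j\rangle$, whose six elements have distinct colours. So ${\tt Grid}'$ holds everywhere, and copying the tiling onto $L/NL$ satisfies $\varphi'_T$.

Conversely, let $\varphi'_T$ hold at $x_0$. As before, we may assume a Kripke model in which the formula under $C_{\mathbb A}$ holds everywhere. For each point $x$ of colour $k$, choose an $a_i$-successor $\sigma_ix$ of colour $k\bar\rho_i$. The points $\sigma_i^2x$ and $(\sigma_i\sigma_j)^3x$ have colour $k$ and are $(a_i\cup a_j)^*$-reachable from $x$, so they equal $x$. Hence $x\cdot\rho_i=\sigma_ix$ defines a right action of $W$ on the coloured points. Since $uv=vu$ in $W$, the tiles at the points $x_0\cdot u^mv^n$ form a tiling of $\mathbb N^2$.
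\end{proof}

Call a Kripke model \emph{hyperarithmetical} if its domain is a subset of $\mathbb N$ and its domain, relations and valuation are hyperarithmetical. This includes all computable models. We can now say how far $\mathcal L^\sharp$ is from the FMP.

\begin{theorem}\label{thmSharp}
Suppose that $|\mathbb A|\ge2$, and let $\C$ be a class of derivative spaces which includes $\Mon$ or includes $\TD$. The following hold for $\mathcal L^\sharp$ over $\C$.
\begin{enumerate}
\item Satisfiability is $\Sigma^1_1$-hard, even for formulas without finite models. It is $\Sigma^1_1$-complete if $\C$ is $\Der$, $\Top$ or $\Mon$.
\item Some satisfiable formula has no hyperarithmetical Kripke model.
\item No decidable set contains all finitely satisfiable formulas and no unsatisfiable ones. In particular, both satisfiability and finite satisfiability are undecidable.
\end{enumerate}
If $\C\supseteq\Mon$, then item 3 holds for the group fragment when $|\mathbb A|\ge3$, and all three items hold for it when $|\mathbb A|\ge4$.
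\end{theorem}

\begin{proof}
Use case 2 or case 3 of Lemma~\ref{lemReal}. Hardness in item 1 follows from Lemma~\ref{lemTile}(2) and (T2). Item 3 follows from Lemma~\ref{lemTile}(1) and (T1).

The relation `$M\subseteq\mathbb N$ codes a Kripke model satisfying $\varphi$' is $\Delta^1_1$. Indeed, the interpretation of the subformulas and subprograms of $\varphi$ is the unique solution of an arithmetical condition, so it may be quantified either existentially or universally. Irreflexivity and symmetry are arithmetical, so Theorem~\ref{thmKripke} gives the upper bound in item 1.

By Kleene's theorem, the class $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets~\cite[4D.3]{Mos}. So the pairs $(T,t_0)$ for which $\varphi_{T,t_0}$ has a hyperarithmetical Kripke model form a $\Pi^1_1$ set. By Lemma~\ref{lemTile}(2), it is contained in the set of pairs admitting a recurrent tiling. The latter set is $\Sigma^1_1$-complete, so the inclusion is proper. Any pair in the difference yields a formula as in item 2.

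For the group fragment, use Lemma~\ref{lemThree} with three agents, and case 1 of Lemma~\ref{lemReal} with four.
\end{proof}

\begin{remark}
Two agents are necessary: with only one, $\alpha^\sharp$ is equivalent to $\alpha$. By Theorem~\ref{thmKripke} it suffices to check this on frames. There a $\sharp$-free program denotes a union of powers of $R$, so it is enough that $R^{n+m}\subseteq R^n\cup R^m\cup\Id$. This is clear if $n\le1$ or $m\le1$. If $n,m\ge2$ and one of them is even, it follows from Lemma~\ref{lemFour}. If both are odd, a path $x_0,\dots,x_{n+m}$ with distinct ends has $x_i\ne x_{i+2}$ for some $i$. It can then be shortened by one step, and $R^{n+m-1}\subseteq R^n$ by Lemma~\ref{lemFour}.
\end{remark}

\section{Concluding remarks}

Over the standard classes, $\mathcal L^*$ loses the FMP exactly when two agents fail to be transitive. Over $\Der$, $\Top$ and $\Mon$ this has no cost in complexity. Weakly transitive closure behaves very differently. With two agents it excludes any recursive axiomatisation, even over $T_D$ spaces, where $\mathcal L^*$ is decidable by~\cite{DF}.

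We have not determined whether the group fragment is decidable for two agents, nor whether it is $\Sigma^1_1$-hard for three. Theorem~\ref{thmExp} does not cover $\Tz$, and for $\mathcal L^\sharp$ over $\Tz$ and $\TD$ we have given only lower bounds. The join of topologies, which is the other extension proposed in~\cite{DF}, is not treated here.

\end{document}
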